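# The Label Complexity of Joint Quantizers for Reconstruction and Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many labeled samples are needed to learn a variable-rate quantizer that serves both reconstruction and prediction. Suppose that the conditional law of the label is $\beta$-Hölder on $[0,1]^d$ and that the input law is arbitrary. The known guarantee requires at least of order $\gamma^{-2-d/\beta}$ labels to come within $\gamma$ of the optimal Lagrangian, as many as classification without compression. We show that, for entropy-coded quantizers with any nondegenerate bounded loss, the exact order is $\gamma^{-2}+\gamma^{-3/2-d/(2\beta)}$. The same holds for the prefix-coded information bottleneck. For prefix-coded classification we find a different exact order, equal to $\gamma^{-2-d/2}$ in the Lipschitz case, and here the saving is due to the reconstruction term. No margin condition is assumed: the proofs rest on the fact that two nearly optimal encoders with a common decoder must nearly agree.**

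## I. Introduction

A quantizer that is used both to reconstruct an input $X$ and to predict a label $Y$ must be matched to their joint law. When this law is learned from data, the labels are usually the expensive part. Raginsky [1] formulated the problem for variable-rate quantizers. He showed that, once the discriminative model $\mathbb P_{Y|X}$ is available, $n$ unlabeled samples bring the Lagrangian within $O(n^{-1/2})$ of its optimum. A uniform error $\varepsilon$ in the model adds a term of order $\varepsilon$ [1, Remark 2]. For a $\beta$-Hölder model in dimension $d$, this route needs at least of order $\gamma^{-2-d/\beta}$ labels to guarantee an excess of $\gamma$. That is also the minimax order for classification without compression [2], [3]. Since a single bit can convey a Bayes decision, one might expect that no improvement is possible.

In this paper, we ask how many labels are really needed, and find that the answer is polynomially smaller. Our main result (Theorem 1) gives matching upper and lower bounds for both examples of [1], with finite label alphabets, and for entropy-coded quantizers with general losses. Theorem 2 shows that the term $\varepsilon$ can often be replaced by $\varepsilon^2$, provided that labels are also used to select the decoder. The reason is that a nearly optimal quantizer cannot have many inputs that are almost tied between two codewords: moving these inputs and then readjusting the decoder would improve it.

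Plug-in design of quantizers for noisy sources goes back to [4], and the rate $n^{-1/2}$ is known to be optimal for ordinary fixed-rate quantizers [5]. Faster plug-in rates have been obtained by *assuming* a margin condition, by Audibert and Tsybakov [3] for classification and by Kim, Kim and Kennedy [6] for bias-corrected $k$-means clustering of regression functions. The closest precursor of our key lemma is due to Levrard [7, Prop. 4 and Cor. 1]. He bounded the mass near the cell boundaries of an exactly optimal $k$-means codebook, quantifying [8, Thm. 4.2], and suggested that weak margin conditions might hold quite generally. Reconstruction error has also been used as a regularizer in algorithms for classification-aware quantization [9]. To our knowledge, none of the label complexities below was known.

## II. Preliminaries

Throughout, $\mathsf X=[0,1]^d$ is the input space, $\mathsf Y$ is a set of $k$ labels, $\mathsf U$ is an action space, and $\|\cdot\|$ is the Euclidean norm. We adopt the measurability conventions of [1].

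### A. Quantization

A *decoder* $\psi$ assigns to each index $s$ of a countable set $\mathsf S$ a reconstruction $\widehat x_s\in\mathsf X$, an action $u_s\in\mathsf U$, and a length $\operatorname{len}(s)\ge0$, subject to Kraft's inequality $\sum_s2^{-\operatorname{len}(s)}\le1$. An *encoder* is a map $\varphi:\mathsf X\to\mathsf S$, and a *quantizer* is a pair $q=(\varphi,\psi)$.

The quantizer is *prefix-coded* if the lengths are integers, as in [1]. It is *entropy-coded* if real lengths are allowed, as in [10]. In that case the least expected length for a given encoder is the entropy of $\varphi(X)$.

In [1], the action must be a function of the reconstruction. This makes no difference here, because an arbitrarily small displacement makes the points $\widehat x_s$ distinct.

### B. Prediction

Fix a loss $\ell:\mathsf Y\times\mathsf U\to[0,\ell_{\max}]$. For $p\in\mathbb R^{\mathsf Y}$, write $\ell(p,u)=\sum_yp(y)\ell(y,u)$. The *Bayes risk*

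$$H(p)\triangleq\inf_{u\in\mathsf U}\ell(p,u)$$

is concave and Lipschitz. We call the loss *polyhedral* if, on probability vectors, $H$ is a minimum of finitely many linear functions. This holds whenever $\mathsf U$ is finite.

Fix $a\in[0,1/k)$, and let $\mathsf P$ be the set of probability vectors on $\mathsf Y$ whose entries are all at least $a$. A *source* is a law $\mathbb P$ of $(X,Y)$ whose posteriors $p_x=\mathbb P_{Y|X=x}$ lie in $\mathsf P$. By the *logarithmic loss* we mean $\ell(y,u)=-\ln u(y)$, with $a>0$ and $\mathsf U=\mathsf P$.

## III. Problem formulation

Fix $\lambda,\mu>0$. The cost of sending the index $s$ at the input $x$ is

$$c_s(x)\triangleq\|x-\widehat x_s\|^2+\lambda\operatorname{len}(s)+\mu\,\ell(p_x,u_s).\tag{1}$$

The *Lagrangian* and the *excess* of a quantizer are

$$\mathcal L_{\mathbb P}(q)\triangleq\mathbb E\,c_{\varphi(X)}(X),\qquad\mathcal E_{\mathbb P}(q)\triangleq\mathcal L_{\mathbb P}(q)-\mathcal L^*_{\mathbb P},$$

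where $\mathcal L^*_{\mathbb P}$ is the infimum over all quantizers of the type under consideration. We study three settings:

- **(E)** entropy-coded quantizers, with any loss;
- **(I)** prefix-coded quantizers, with the logarithmic loss;
- **(P)** prefix-coded quantizers, with any loss.

For $\beta>0$ and $R\ge1$, put $j=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions on $\mathsf X$ whose partial derivatives of orders $0,\dots,j$ are bounded by $R$, and whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant $R$. Let $\mathcal P$ be the class of sources such that $x\mapsto p_x(y)$ belongs to $\mathcal H$ for each $y$. The marginal $\mathbb P_X$ is unrestricted.

The *label complexity* $m^*(\gamma)$ is the least $m$ for which some rule maps $m$ i.i.d. labeled samples to a quantizer $\widehat q$ with

$$\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal E_{\mathbb P}(\widehat q)\le\gamma.$$

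The letters $c,C$ denote positive constants that depend only on $d,k,a,\ell,\lambda,\mu,\beta,R$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

## IV. Empirical quantizer design

A *model* is any map $x\mapsto\widetilde p_x\in\mathbb R^{\mathsf Y}$. Its error is $\operatorname{err}(x)=\|\widetilde p_x-p_x\|_1$. Put

$$B=d+\mu\ell_{\max},\qquad T=3B,\qquad N=\lfloor2^{2B/\lambda}\rfloor,$$

and let $\Psi$ be the set of admissible decoders whose lengths are all at most $2B/\lambda$. By Kraft's inequality, each has at most $N$ indices.

For $\psi\in\Psi$, let $\varphi_\psi(x)$ minimize (1). Let $\widetilde\varphi_\psi(x)$ minimize the same expression with $\widetilde p_x$ in place of $p_x$. Ties go to the first index.

Given $n$ labeled samples independent of the model, we choose $\widehat\psi\in\Psi$ to minimize $n^{-1}\sum_ig_\psi(X_i,Y_i)$ to within $T/n$, where

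$$g_\psi(x,y)\triangleq\|x-\widehat x_s\|^2+\lambda\operatorname{len}(s)+\mu\,\ell(y,u_s),\qquad s=\widetilde\varphi_\psi(x).\tag{2}$$

The output is $\widehat q_n=(\widetilde\varphi_{\widehat\psi},\widehat\psi)$. This differs from the procedure of [1] in one respect: the model determines the encoder of each candidate, but the candidates are scored on actual labels.

## V. The main results and some examples

The lower bounds require that one bit about the label can be worth its price. Accordingly, we call the problem *nondegenerate* if there are $p^0,p^1\in\mathsf P$ with

$$\mu\left[H\Big(\frac{p^0+p^1}2\Big)-\frac{H(p^0)+H(p^1)}2\right]>\lambda.\tag{3}$$

If $H$ is not affine on $\mathsf P$, this holds for all sufficiently large $\mu/\lambda$. Define

$$M_1(\gamma)\triangleq\gamma^{-2}+\gamma^{-\frac32-\frac d{2\beta}},\qquad M_2(\gamma)\triangleq\gamma^{-2}+\gamma^{-\frac32-\frac d{2\beta}}\int_{\sqrt\gamma}^1r^{\,d-2-d/\beta}\,\mathrm dr.$$

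**Theorem 1.** *For $0<\gamma\le1/4$, we have $m^*(\gamma)\le CM_1(\gamma)$ in settings (E) and (I), and $m^*(\gamma)\le CM_2(\gamma)$ in setting (P).*

*If the problem is nondegenerate and $R$ is large enough, then, as $\gamma\to0$,*

$$m^*(\gamma)\asymp\begin{cases}M_1(\gamma)&\text{in (E) and (I)},\\ M_2(\gamma)&\text{in (P) with a polyhedral loss},\end{cases}$$

*and $m^*(\gamma)\ge cM_1(\gamma)$ in (P) for every loss. The lower bounds hold even if $\mathbb P_X$ is known to the learner.*

The second result makes no smoothness assumption. Let $\kappa=3\mu^2\ell_{\max}^2/\lambda$ in (E), and let $\kappa=16\mu/a^2$ in (I).

**Theorem 2.** *(a) In (E) and (I), for every source, every model and every $\varepsilon\ge0$,*

$$\mathcal E_{\mathbb P}(\widehat q_n)\le\kappa\varepsilon^2+2\mu\ell_{\max}\,\mathbb E(\operatorname{err}(X)-\varepsilon)_++T\left(C_0\sqrt{\frac{(d+k)N\ln(2N)}n}+\sqrt{\frac{2\ln(1/\delta)}n}\right)\tag{4}$$

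*with probability at least $1-\delta$, where $C_0$ is an absolute constant.*

*(b) Suppose that the problem is nondegenerate. Let the learner be given $\mathbb P_X$, a model with $\sup_x\operatorname{err}(x)\le\varepsilon$, and $n\ge0$ labeled samples. For small $\varepsilon$, the minimax expected excess over all such sources and models has order*

$$\min\{\varepsilon,\ \varepsilon^2+n^{-1/2}\}$$

*in (E) and (I). In (P) with a polyhedral loss, it has order $\varepsilon$ for every $n$.*

**Remark 1.** The case $n=0$ of part (b) shows that the linear term in [1, Remark 2] cannot be improved with unlabeled data. In (E) and (I), on the other hand, a model of accuracy $n^{-1/4}$ already yields an excess of order $n^{-1/2}$ when $n$ labels are used as in (2).

**Remark 2.** The excess is measured against the best joint quantizer, so Theorem 1 does not say that the Bayes risk itself is approached faster. The orders are sharp in $\gamma$, with the other parameters fixed. We make no claim about computation, about optimal constants, or about lower bounds for small $R$.

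### A. Binary classification with absolute loss

Let $\mathsf Y=\{0,1\}$, $\mathsf U=[0,1]$, $\ell(y,u)=|y-u|$ and $a=0$. Then $H(p)=\min\{p(0),p(1)\}$, so the loss is polyhedral, and (3) holds when $\mu>2\lambda$. With prefix codes this is the first example of [1], and Theorem 1 gives

$$m^*(\gamma)\asymp\gamma^{-2}+\begin{cases}\gamma^{-2-d/\beta+d/2},&\beta(d-1)<d,\\ \gamma^{-3/2-d/(2\beta)}\ln(1/\gamma),&\beta(d-1)=d,\\ \gamma^{-3/2-d/(2\beta)},&\beta(d-1)>d.\end{cases}$$

For every $\beta$ and $d$, this is polynomially smaller than $\gamma^{-2-d/\beta}$. For Lipschitz posteriors the comparison is as follows.

| Problem | Labels needed |
|---|---|
| Classification without compression [2], [3] | $\gamma^{-2-d}$ |
| Joint quantizer, prefix-coded | $\gamma^{-2-d/2}$ |
| Joint quantizer, entropy-coded | $\gamma^{-3/2-d/2}$ |

With prefix codes, the saving disappears if the reconstruction term is deleted from (1); see Remark 3.

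### B. Information bottleneck

For the logarithmic loss, $\ell(p_x,u)$ equals the divergence $D(p_x\|u)$ plus a term that does not depend on the quantizer. Thus (I) is the Kullback–Leibler case of the second example of [1], and its label complexity is $M_1(\gamma)$.

Here compression makes learning harder. Without it, the excess logarithmic loss is comparable to the squared error of the model, and the classical order is $\gamma^{-1-d/(2\beta)}$ [11].

The second term of $M_1$ matches the rate of [3] for classification with margin exponent one and no lower bound on the input density. In (E) and (I), that exponent arises without being assumed.

## VI. The proof of the upper bounds

We omit the subscript $\mathbb P$ in this section. The first lemma is [1, Lemma 3], whose proof also covers real lengths.

**Lemma 1.** *For every source, $\inf_{\psi\in\Psi}\mathcal E(\varphi_\psi,\psi)=0$.*

*Proof:* A single index of length zero gives $\mathcal L\le B$, so it suffices to consider quantizers with $\mathcal L\le B$. A shortest index of such a quantizer has length at most $B/\lambda$, and therefore costs at most $2B$ at every input. Indices longer than $2B/\lambda$ always cost more, and can be deleted. ∎

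The next lemma is the key step. Write $r_\psi(x)=\min_s\|x-\widehat x_s\|$.

**Lemma 2.** *Let $\psi$ be a decoder with finitely many indices. Let $\varphi,\varphi'$ be any two encoders for it, with excesses $\mathcal E,\mathcal E'$, and let $D=\{\varphi(X)\ne\varphi'(X)\}$. Then*

$$\lambda\,\mathbb P(D)^2\le3(\mathcal E+\mathcal E')\qquad\text{in (E)},\tag{5}$$

$$\mu\big(\mathbb E\|u_{\varphi(X)}-u_{\varphi'(X)}\|\big)^2\le16(\mathcal E+\mathcal E')\qquad\text{in (I)},\tag{6}$$

$$\big(\mathbb E[r_\psi(X)\mathbf 1_D]\big)^2\le2d\,(\mathcal E+\mathcal E')\qquad\text{in (P)}.\tag{7}$$

*The first two bounds also hold if the reconstruction term is deleted from (1).*

*Proof:* For each $h>0$ we will construct a random decoder whose costs satisfy

$$c^h_s(x)\le c_s(x)-h\zeta_s(x)+Z,\qquad\mathbb EZ\le bh^2.\tag{8}$$

Here $Z$ does not depend on $s$ or $x$. The vector $(\zeta_s(x))_s$ does not depend on $h$ and has the same law as its negative.

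Given such a decoder, encode $x$ by whichever of $\varphi(x),\varphi'(x)$ has the larger value of $\zeta$, with one independent fair coin deciding ties. For each $x$, either choice has probability $1/2$, and the mean of the larger value is half the mean absolute difference. Every realization has Lagrangian at least $\mathcal L^*$. Averaging (8) therefore gives

$$0\le\frac{\mathcal E+\mathcal E'}2-\frac{hG}2+bh^2,\qquad G\triangleq\mathbb E\big|\zeta_{\varphi(X)}(X)-\zeta_{\varphi'(X)}(X)\big|.$$

Optimizing over $h$, we obtain

$$G^2\le8b(\mathcal E+\mathcal E').\tag{9}$$

In the constructions below, all coordinates of all the $\xi_s$ are independent uniform signs. We use Khintchine's inequality $\mathbb E|\langle v,\xi\rangle|\ge\|v\|/\sqrt2$ [12].

*Setting (E).* Take scalar $\xi_s$, and replace the lengths by

$$\operatorname{len}(s)-h\xi_s+\log_2\sum_{s'}2^{-\operatorname{len}(s')+h\xi_{s'}}.$$

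These satisfy Kraft's inequality. By Jensen's inequality, the last term has mean at most $\log_2\cosh(h\ln2)\le h^2(\ln2)/2$. So (8) holds with $\zeta_s=\lambda\xi_s$ and $b=\lambda(\ln2)/2$. Here $G=\lambda\mathbb P(D)$, and (5) follows from (9) because $4\ln2<3$.

*Setting (I).* Take $\xi_s\in\{\pm1\}^{\mathsf Y}$, and replace $u_s$ by the probability vector proportional to $u_s(y)e^{h\xi_s(y)}$. This vector may leave $\mathsf U$. However, the best probability vector on a cell of an encoder is the average posterior on that cell, which lies in $\mathsf U$. Hence every realization still has Lagrangian at least $\mathcal L^*$.

Hoeffding's lemma gives $\ln\sum_yu_s(y)e^{h\xi_s(y)}\le h\langle u_s,\xi_s\rangle+h^2/2$. So (8) holds with $\zeta_s(x)=\mu\langle p_x-u_s,\xi_s\rangle$ and $b=\mu/2$. For $s\ne s'$,

$$\mathbb E|\zeta_s(x)-\zeta_{s'}(x)|\ge\frac\mu{\sqrt2}\big(\|p_x-u_s\|^2+\|p_x-u_{s'}\|^2\big)^{1/2}\ge\frac\mu2\|u_s-u_{s'}\|,$$

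and (6) follows.

*Setting (P).* Take $\xi_s\in\{\pm1\}^d$, and replace $\widehat x_s$ by the projection of $\widehat x_s+h\xi_s$ onto $\mathsf X$. Then (8) holds with $\zeta_s(x)=2\langle x-\widehat x_s,\xi_s\rangle$ and $b=d$. For $s\ne s'$, Khintchine's inequality gives $\mathbb E|\zeta_s(x)-\zeta_{s'}(x)|\ge2r_\psi(x)$, and (7) follows. ∎

Set $\omega\equiv1$ in (E) and (I). In (P), set $\omega=r_\psi$ and $\kappa=2d\mu^2\ell_{\max}^2$.

**Lemma 3.** *For every $\psi\in\Psi$, every model and every $\varepsilon\ge0$,*

$$\mathcal E(\widetilde\varphi_\psi,\psi)\le3\,\mathcal E(\varphi_\psi,\psi)+\kappa\varepsilon^2+2\mu\ell_{\max}\,\mathbb E\big(\operatorname{err}(X)-\varepsilon\omega(X)\big)_+.$$

*Proof:* Let $\mathcal E$ and $\mathcal E'$ be the excesses of $\varphi_\psi$ and $\widetilde\varphi_\psi$. For $s=\varphi_\psi(x)$ and $s'=\widetilde\varphi_\psi(x)$, put

$$\Delta(x)=\max_y|\ell(y,u_s)-\ell(y,u_{s'})|.$$

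We always have $\Delta\le\ell_{\max}\mathbf 1_{\{s\ne s'\}}$, and in (I) we also have $\Delta\le\|u_s-u_{s'}\|/a$. Thus Lemma 2 gives $\mu\,\mathbb E[\omega\Delta]\le\sqrt{\kappa(\mathcal E+\mathcal E')}$ in all three settings.

Since the model prefers $s'$ to $s$, we have $c_{s'}(x)-c_s(x)\le\mu\operatorname{err}(x)\Delta(x)$. Consequently,

$$\mathcal E'-\mathcal E\le\varepsilon\sqrt{\kappa(\mathcal E+\mathcal E')}+\mu\ell_{\max}\,\mathbb E(\operatorname{err}-\varepsilon\omega)_+.$$

Bound the first term on the right by $(\kappa\varepsilon^2+\mathcal E+\mathcal E')/2$ and rearrange. ∎

**Lemma 4.** *In all three settings, for every model, $\mathcal E(\widehat q_n)-\inf_{\psi\in\Psi}\mathcal E(\widetilde\varphi_\psi,\psi)$ is at most the last term of (4), with probability at least $1-\delta$. Its expectation is at most $Cn^{-1/2}$.*

*Proof:* Represent $\psi$ by the $N$ vectors

$$\theta_s=\big(\widehat x_s,\ \|\widehat x_s\|^2+\lambda\operatorname{len}(s),\ \ell(\cdot,u_s)\big)\in\mathbb R^{d+k+1},$$

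repeating the last one if necessary. For fixed $(x,y)$, the truth of $g_\psi(x,y)>t$ is determined by the signs of at most $N^2$ affine functions of $(\theta_1,\dots,\theta_N,t)\in\mathbb R^V$, where $V=N(d+k+1)+1$. These are the pairwise comparisons made by the encoder and the $N$ comparisons with $t$.

For $j\ge V$, a family of $jN^2$ affine functions on $\mathbb R^V$ has at most $(2ejN^2/V)^V$ sign patterns. Hence the sets $\{g_\psi>t\}$ have VC dimension $O(V\ln(2N))$.

The rest is as in [1, Sec. VI]. Write $g_\psi=\int_0^T\mathbf 1_{\{g_\psi>t\}}\mathrm dt$. Over a class of sets of VC dimension $\nu$, the expected uniform deviation of the empirical measure is $O(\sqrt{\nu/n})$ [13]. So the expected uniform deviation of the empirical means of the $g_\psi$ is $O(T\sqrt{V\ln(2N)/n})$. By McDiarmid's inequality, the deviation exceeds its mean by more than $T\sqrt{\ln(1/\delta)/(2n)}$ with probability at most $\delta$. Empirical minimization loses at most twice the deviation, plus $T/n$. ∎

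Lemmas 1, 3 and 4 prove Theorem 2(a). If $\mathbb P_X$ is known and $\operatorname{err}\le\varepsilon$, the model alone determines every Lagrangian to within $\mu\ell_{\max}\varepsilon$. Together, these facts give the upper bounds in Theorem 2(b).

For Theorem 1 we need a model that behaves well under every input law. We use a linear estimator of the minimax type studied in [14]. Given a separate labeled sample of size $n$, let $\alpha(x)\in\mathbb R^n$ attain

$$\varrho(x)^2\triangleq\min_\alpha\Big\{\sup_{f\in\mathcal H}\Big|\sum_i\alpha_if(X_i)-f(x)\Big|^2+\|\alpha\|^2\Big\},\tag{10}$$

and set $\widetilde p_x(y)=\sum_i\alpha_i(x)\mathbf 1_{\{Y_i=y\}}$.

**Lemma 5.** *For every $\mathbb P\in\mathcal P$, every ball $\mathsf B$ of radius $r$, and every $t>0$,*

$$\mathbb E\big[(\operatorname{err}(X)-t)_+\mathbf 1_{\{X\in\mathsf B\}}\big]\le\frac{C(1+r^dt^{-d/\beta})}{nt},$$

*where the expectation is over both the sample and an independent input $X$.*

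*Proof:* We first show that, for $\tau>0$,

$$\Pr\{X\in\mathsf B,\ \varrho(X)>\tau\}\le\frac{C(1+r^d\tau^{-d/\beta})}{n\tau^2}.\tag{11}$$

The choice $\alpha=0$ gives $\varrho\le R$, so assume $\tau\le R$. Let $\phi(x)\in\mathbb R^K$ list the monomials of degree less than $\beta$. By Taylor's theorem, $\mathsf B\cap\mathsf X$ can be covered by at most $C(1+r^d\tau^{-d/\beta})$ sets $Q$, on each of which every $f\in\mathcal H$ is within $\tau/(4K)$ of a polynomial of degree less than $\beta$.

Fix such a $Q$, write $X_0=X$, and consider the vectors $\phi(X_i)$ with $0\le i\le n$ and $X_i\in Q$. Any finite family in $\mathbb R^K$ has a subfamily of size at most $K$ that represents every member with coefficients in $[-1,1]$. Indeed, choose from the family a basis of its span with maximal volume, and apply Cramer's rule. This is a barycentric spanner [15].

Remove such a subfamily, and repeat on the remaining vectors, for $L=\lceil4K/\tau^2\rceil$ rounds or until none remain. A surviving vector $\phi(X_i)$ has $L$ representations with disjoint supports, none of which uses the index $i$. Their average $\alpha$ reproduces polynomials at $X_i$ and satisfies

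$$\|\alpha\|_1\le K,\qquad\|\alpha\|^2\le K/L\le\tau^2/4.$$

Its bias over $\mathcal H$ is at most $(K+1)\tau/(4K)\le\tau/2$. Thus, for all but $KL\le C/\tau^2$ of the points in $Q$, the value of $\varrho$ computed from the other $n$ points is at most $\tau$. Exchangeability gives $\Pr\{X\in Q,\varrho(X)>\tau\}\le C/(n\tau^2)$, and summing over $Q$ proves (11).

Given all the inputs, each coordinate of $\widetilde p_X-p_X$ has bias at most $\varrho(X)$. By Hoeffding's inequality, its centered part is subgaussian at scale $\varrho(X)$. Markov's inequality for the moment of order $\nu=3+d/\beta$ then yields

$$\Pr\{\operatorname{err}(X)>t\mid X_0,\dots,X_n\}\le C\min\{1,\varrho(X)/t\}^\nu.$$

Combining this with (11), we get

$$\Pr\{X\in\mathsf B,\ \operatorname{err}(X)>t\}\le\frac C{t^\nu}\int_0^t\tau^{\nu-1}\,\frac{1+r^d\tau^{-d/\beta}}{n\tau^2}\,\mathrm d\tau\le\frac{C(1+r^dt^{-d/\beta})}{nt^2}.$$

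Integrating this tail bound from $t$ to infinity proves the lemma. ∎

We can now prove the upper bounds of Theorem 1. Use $n$ labels for (10) and $n$ further labels for (2). By Lemma 1, fix a nonrandom $\psi\in\Psi$ with $\mathcal E(\varphi_\psi,\psi)\le\gamma$. Lemmas 3 and 4, with $\varepsilon=\sqrt\gamma$, give

$$\mathbb E\,\mathcal E(\widehat q_n)\le C\Big(\gamma+n^{-1/2}+\mathbb E\big(\operatorname{err}(X)-\gamma-\sqrt\gamma\,\omega(X)\big)_+\Big).\tag{12}$$

In (E) and (I), Lemma 5 with a ball containing $\mathsf X$ bounds the last expectation by $C\gamma M_1(\gamma)/n$.

In (P), split $\mathsf X$ into the shells $\{r\le\sqrt\gamma+r_\psi(x)<2r\}$, where $r=2^i\sqrt\gamma\le2\sqrt d$ and $i\ge0$. Each shell is covered by $N$ balls of radius $2r$, and on it the threshold in (12) is at least $\sqrt\gamma\,r$. By Lemma 5, the last expectation is at most

$$\frac{CN}n\sum_r\frac{1+r^d(\sqrt\gamma\,r)^{-d/\beta}}{\sqrt\gamma\,r}\le\frac Cn\Big(\gamma^{-1}+\gamma^{-\frac12-\frac d{2\beta}}\sum_rr^{\,d-1-d/\beta}\Big)\le\frac{C\gamma M_2(\gamma)}n.$$

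In either case, $n\ge M_i(\gamma)$ makes (12) at most $C\gamma$. Replacing $\gamma$ by a constant multiple changes $M_i(\gamma)$ by a bounded factor, so the upper bounds follow.

## VII. The proof of the lower bounds

We use the methods of Le Cam and Assouad [16]. The main difficulty is that the learner may use any decoder, so we must bound what it can gain by readjusting one.

By continuity, we may take $p^0,p^1$ in (3) in the relative interior of $\mathsf P$. Put

$$p^t=(1-t)p^0+tp^1,\qquad F(t)=\mu H(p^t).$$

Then $D(p^t\|p^{t'})\le C(t-t')^2$ for $t,t'\in[0,1]$.

A concave function of one variable has a second-order Taylor expansion almost everywhere. After sliding $p^0,p^1$ slightly along their line, we may assume that $F$ has one at $0$ and at $1$. Its tangent lines $A_0,A_1$ at these points then satisfy

$$F(t)\ge A_i(t)-C(t-i)^2,\qquad t\in[0,1].\tag{13}$$

For a polyhedral loss, we may further assume that $F=A_i$ near $i$.

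By (3), $F$ is not affine on $[0,1]$. So the slopes of the tangents satisfy $b_0>b_1$, and the tangents cross at some $t_*\in(0,1)$. Each $A_i$ is a uniform limit on $[0,1]$ of functions $t\mapsto\mu\ell(p^t,u)$. To see this, take a minimizing sequence of actions at $t=i$; any limit point is an affine majorant of $F$ that touches it at $i$.

Let

$$J(\vartheta)=F(\tfrac12)-\frac{F(\frac12-\vartheta)+F(\frac12+\vartheta)}2,\qquad\Gamma=\frac12\min\Big\{\frac\lambda{24},\ J(\tfrac12)-\lambda\Big\}>0.$$

Let $o$ be the center of $\mathsf X$. Fix a vector $v\ne0$ with $\|v\|\le1/4$ and $\frac52\|v\|^2\le\Gamma$.

### A. The parametric term

Put mass $1/2$ at each of $o\pm v$, with posteriors $p^{1/2\pm\vartheta}$. If the two points share an index, the optimal Lagrangian is $\|v\|^2+F(\frac12)$. If they do not, it is $\lambda+F(\frac12)-J(\vartheta)$.

The function $J$ is convex, with $J(0)=0$ and $J(\frac12)>\lambda$. Hence $J(\vartheta_0)=\lambda-\|v\|^2>0$ for some $\vartheta_0\in(0,\frac12)$. Since $J(\vartheta)/\vartheta$ is nondecreasing, for small $t>0$ sharing an index has excess at least $ct$ at $\vartheta_0+t$, and not sharing has excess at least $ct$ at $\vartheta_0-t$.

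The laws of $n$ samples from these two sources have divergence at most $Cnt^2$. By Pinsker's inequality,

$$nt^2\le c\quad\Longrightarrow\quad\text{every learner has expected excess at least }ct\text{ on one of them}.\tag{14}$$

Both posteriors extend smoothly to $\mathsf X$, with derivative bounds independent of $t$. This proves $m^*(\gamma)\ge c\gamma^{-2}$ for large $R$.

### B. The nonparametric term

Let $\mathbb P^\circ$ put mass $1/4$ at each of $o\pm v$, with posterior $p^0$, and at each of $o\pm2v$, with posterior $p^1$. Both pairs have centroid $o$. Call an encoder *proper* if it assigns one index to the first pair and a different index to the second pair. The optimal Lagrangian over proper encoders is

$$L_\circ=\tfrac52\|v\|^2+\lambda+\tfrac12\big(F(0)+F(1)\big).$$

We claim that

$$\mathcal L_{\mathbb P^\circ}(q)\ge L_\circ+\Gamma\quad\text{if the encoder of }q\text{ is not proper}.\tag{15}$$

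Delete the reconstruction term. What remains is the average Lagrangian of the two encoders $\varphi_\pm(i)=\varphi(o\pm(i+1)v)$ for a uniform input $i\in\{0,1\}$ with posterior $p^i$. By (3), the entropy-coded optimum for this input is $L_\circ-\frac52\|v\|^2$.

If $\varphi_+\ne\varphi_-$, they disagree with probability at least $1/2$, so their average excess is at least $\lambda/24$ by (5). Otherwise they are equal and constant, and their excess is at least $J(\frac12)-\lambda$. Both amounts are at least $2\Gamma$, which proves (15).

Now take finitely many distinct points $z_j$ with $\|z_j-o\|\le\|v\|/2$, masses $w_j>0$ with sum $w$, and amplitudes $0<t_j\le\min\{t_*,1-t_*\}$. For a vector $\sigma$ with entries in $\{-1,0,1\}$, let $\mathbb P_\sigma$ consist of $(1-w)\mathbb P^\circ$ together with a mass $w_j$ at each $z_j$, carrying the posterior $p^{t_*+\sigma_jt_j}$. The input marginal does not depend on $\sigma$.

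Write the posterior of $\mathbb P_0$ as $p^{t(x)}$, and define

$$\Lambda=\mathbb E\Big[\|X-o\|^2+\lambda+\min_iA_i(t(X))\Big],\qquad W=\sum_jw_j\|z_j-o\|\le w.$$

**Lemma 6.** *If $w$ is below a fixed positive constant, then $\mathcal L^*_{\mathbb P_0}\ge\Lambda-Cw^2$ in all three settings. In (P) with a polyhedral loss, $\mathcal L^*_{\mathbb P_0}\ge\Lambda-8W^2$.*

*Proof:* We have $\Lambda\le(1-w)L_\circ+Cw$. By (15), an improper encoder has Lagrangian at least $(1-w)(L_\circ+\Gamma)$, which exceeds $\Lambda$ for small $w$.

For a proper encoder, let $S_0,S_1$ be the cells containing the two pairs, and let $S_2$ be the rest of $\mathsf X$. Their probabilities satisfy

$$\pi_0,\pi_1\ge\tfrac14,\qquad|\pi_0-\pi_1|\le w,\qquad\pi_2\le w.$$

For $i=0,1$, the centroid of $S_i$ is within $W/\pi_i$ of $o$, and the mean $\bar t_i$ of $t(X)$ on $S_i$ is within $4w$ of $i$. The reconstruction and prediction terms on $S_i$ total at least

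$$\mathbb E\big[\|X-o\|^2\mathbf 1_{S_i}\big]-4W^2+\pi_iF(\bar t_i).$$

By (13) and the fact that $A_i$ is affine, these terms over all cells total at least

$$\Lambda-\lambda-C\pi_2-8W^2-Cw^2.\tag{16}$$

For a polyhedral loss and small $w$, the term $Cw^2$ is absent, because $F(\bar t_i)=A_i(\bar t_i)$.

The expected length is at least the entropy of $(\pi_0,\pi_1,\pi_2)$, and hence at least

$$\pi_2\log_2(1/w)+(1-\pi_2)(1-Cw^2).$$

Multiply this by $\lambda$ and add it to (16). For small $w$, the coefficient of $\pi_2$ is nonnegative, and the first assertion follows.

For the second assertion, the lengths are integers, so the indices of $S_0$ and $S_1$ each have length at least one. If $\pi_2=0$, the claim follows from (16). If $\pi_2>0$, Kraft's inequality forces one of these two lengths to be at least two. The Lagrangian is then at least $(1-w)(L_\circ+\lambda/2)\ge\Lambda$. ∎

**Lemma 7.** *Let $\gamma$ be small. Choose either*

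1. *$t_j=\sqrt\gamma$, in any setting; or*
2. *$t_j=\gamma+\sqrt\gamma\,\|z_j-o\|$, in (P) with a polyhedral loss.*

*Put $\Sigma=\sum_j1/t_j$. The masses can be chosen so that every learner with $n\le\Sigma/\gamma$ labeled samples has expected excess at least $c\gamma$ on some $\mathbb P_\sigma$.*

*Proof:* Set $w_j=\theta\gamma/(\Sigma t_j^2)$, where $\theta$ is a small constant. Then

$$\sum_jw_jt_j=\theta\gamma,\qquad nw_jt_j^2\le\theta,\qquad w\le\theta,$$

the last because $t_j\ge\gamma$. In case 1 we have $w=\theta\sqrt\gamma$, and in case 2 we have $W\le\theta\sqrt\gamma$. Either way, Lemma 6 gives

$$\mathcal L^*_{\mathbb P_0}\ge\Lambda-C\theta^2\gamma.\tag{17}$$

Let the $\sigma_j$ be independent uniform signs. Consider two indices of length one, both reconstructed at $o$, whose actions approximate $A_0$ and $A_1$. Encoding optimally for $\mathbb P_\sigma$ and passing to the limit gives

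$$\mathbb E\,\mathcal L^*_{\mathbb P_\sigma}\le\Lambda+\sum_jw_jt_j\,\mathbb E\min_i(b_i\sigma_j)=\Lambda-\frac{b_0-b_1}2\,\theta\gamma.\tag{18}$$

Let the learned quantizer $\widehat q$ take the action $\widehat u_j$ at $z_j$. Then

$$\mathcal L_{\mathbb P_\sigma}(\widehat q)=\mathcal L_{\mathbb P_0}(\widehat q)+\mu\sum_jw_jt_j\,\sigma_j\,\ell(p^1-p^0,\widehat u_j).$$

The two sample laws obtained by flipping $\sigma_j$ have divergence at most $Cnw_jt_j^2\le C\theta$. Pinsker's inequality therefore gives $|\mathbb E[\sigma_j\ell(p^1-p^0,\widehat u_j)]|\le C\sqrt\theta$. Together with (17) and (18), this yields

$$\mathbb E\,\mathcal E_{\mathbb P_\sigma}(\widehat q)\ge\theta\gamma\Big(\frac{b_0-b_1}2-C\sqrt\theta-C\theta\Big).$$

A sufficiently small $\theta$ completes the proof. ∎

To finish Theorem 2(b), give the learner the posterior of $\mathbb P_0$ as its model, and let the true posterior agree with the model off the support. The model error is at most $2\max_jt_j$. There is no smoothness constraint, so we may use enough points to ensure $n\le\Sigma/\gamma$.

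Case 1 with $\sqrt\gamma=\varepsilon/2$ gives the lower bound $c\varepsilon^2$. Case 2 with $\gamma=\varepsilon/4$ and $\|z_j-o\|\le\sqrt\gamma$ gives $c\varepsilon$. Finally, (14), with the model corresponding to $\vartheta_0$, gives $c\min\{\varepsilon,n^{-1/2}\}$. These bounds prove Theorem 2(b).

For Theorem 1, the sources must lie in $\mathcal P$. Extend $t(x)$ to a fixed smooth map from $\mathsf X$ to $[0,1]$ that equals $t_*$ on the ball $\mathsf B_0$ of radius $\|v\|/2$ about $o$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Put $h_j=\frac14(t_j/3)^{1/\beta}$, and suppose that the balls of radius $h_j$ about the $z_j$ are disjoint and contained in $\mathsf B_0$. Then

$$t(x)+\sum_j\sigma_jt_j\,\chi\big((x-z_j)/h_j\big)$$

extends the posterior parameter of $\mathbb P_\sigma$ and takes values in $[0,1]$. The bumps have disjoint supports, $h_j\le1$, and $t_jh_j^{-\beta}$ is constant. So the Hölder norm of this extension is bounded independently of $\gamma$ and $\sigma$, and $\mathbb P_\sigma\in\mathcal P$ for large $R$.

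In case 1, a grid supplies at least $c\gamma^{-d/(2\beta)}$ such points. Hence $\Sigma/\gamma\ge c\gamma^{-3/2-d/(2\beta)}$. Lemma 7 and Section VII-A, after rescaling $\gamma$ by a constant, give $m^*(\gamma)\ge cM_1(\gamma)$ in all three settings.

In case 2, suppose first that $\beta\le2$. Consider the shells $r<\|z-o\|<2r$, where $r=2^i\sqrt\gamma\le\|v\|/4$ and $i\ge0$. In such a shell, $t_j\le3\sqrt\gamma\,r$, and so

$$h_j\le\tfrac14(\sqrt\gamma\,r)^{1/\beta}\le\tfrac14r^{2/\beta}\le r/4.$$

The shell therefore accommodates at least $cr^d(\sqrt\gamma\,r)^{-d/\beta}$ disjoint balls of the required radii. It follows that

$$\frac\Sigma\gamma\ge c\,\gamma^{-\frac32-\frac d{2\beta}}\sum_rr^{\,d-1-d/\beta}\ge c\,\gamma^{-\frac32-\frac d{2\beta}}\int_{\sqrt\gamma}^1r^{\,d-2-d/\beta}\,\mathrm dr,$$

which gives $m^*(\gamma)\ge cM_2(\gamma)$.

If $\beta>2$, then $M_2\le CM_1$, and the bound from case 1 suffices. Indeed, for $d\ge2$ the integral in $M_2$ is bounded, and for $d=1$ the second term of $M_2$ is at most $C\gamma^{-3/2-1/\beta}\le C\gamma^{-2}$.

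Each family used above has a single input marginal, so revealing $\mathbb P_X$ does not help the learner. This completes the proof of Theorem 1. ∎

**Remark 3.** Delete the reconstruction term from (1), and consider (P) with a nondegenerate polyhedral loss. The term $8W^2$ then disappears from Lemma 6, so the proof of Lemma 7 works with $t_j=\gamma$. A grid of $c\gamma^{-d/\beta}$ points gives $m^*(\gamma)\ge c\gamma^{-2-d/\beta}$. The saving for prefix codes in Section V-A thus comes from the requirement to reconstruct the input.
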